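\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry}

\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathbf{Id}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Recovery of hidden neurons at infinite width]{Posterior Recovery of Hidden Neurons in Infinitely Wide Neural Networks with Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priors with dependent and possibly heavy-tailed weights were introduced so that the nodes of an infinitely wide Bayesian neural network could represent hidden features. We prove that under the posterior they do. We consider ReLU networks with one hidden layer and any number of outputs, and targets made of finitely many neurons and a smooth part. Suppose that the L\'evy measure of the prior is non-zero and satisfies a mild regularity condition. Then, as the sample grows, the posterior assigns exactly one node to each neuron of the target and switches off all the other nodes that are nonlinear inside the input domain. No tuning is needed, and the infinite-width limit may have a Gaussian component. We determine the exact exponents at which the positions and the weights of the neurons are learned, show that they are optimal in the presence of a Gaussian component, and identify the large-sample limit of the posterior law of the random kernel. The exponents do not deteriorate with the input dimension. The proofs rest on a domination principle which bounds the correlation functions of the posterior nodes by those of the prior.
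\end{abstract}

{\scriptsize
\noindent{\em Keywords }{Bayesian Neural Networks; Feature Learning; Horseshoe Prior; Infinitely Divisible Distributions; Poisson Processes}

\noindent{\em 2020 Mathematics Subject Classification }{62F15; 62G20; 60G55; 68T07}
}

\section{Introduction}

A neural network is trained in order to predict, but much of its interest lies in its hidden nodes, which are expected to single out the features on which the response depends. For a Bayesian network this expectation can be made precise. Suppose that the target function contains a few neurons. Does a draw from the posterior have nodes which reproduce them, and are its other nodes switched off? We study this question at infinite width.

\paragraph{Overview.} With independent Gaussian weights the answer is negative. Neal \cite{Neal} showed that the infinite-width limit is then a Gaussian process, to which no single node contributes. He regarded the resulting loss of hidden features as a defect and proposed stable weights as a remedy; see also \cite{DL,FFP}. Lee, Ayed, Jung, Lee, Yang and Caron \cite{LAJLYC} developed a general version of this idea, in which the weights leaving a node share a random variance. The limit is a Gaussian mixture, described in each layer by a constant $a\geq0$ and a L\'evy measure $\rho$. If $\rho\neq0$, some nodes keep a non-negligible weight. This class contains the horseshoe priors which are used in practice to select nodes \cite{GYD,LUW}.

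Apollonio, Franzina and Torrisi \cite{AFT} identified the infinite-width posterior of this model for a fixed training set. It is again a Gaussian mixture, and the law of its random kernel is an explicit tilt $\mathbb S$ of the prior law. The hidden layer therefore depends on the data, as Lor\'ia and Bhadra \cite{LB} also showed for a related prior. These results do not say what the hidden layer learns, and so they leave open whether Neal's remedy works.

The large-sample theory of heavy-tailed networks deals with the regression function rather than with the nodes, see \cite{ACE,CE}. The same holds for the contraction rates of node-selecting priors in \cite{JBM}. Consistent selection of connections is proved in \cite{SSL}, for finite networks, under an identifiability condition and with a prior tuned to the sample size. Feature learning under other scalings is studied in \cite{PTZ,VH}.

The results closest to ours concern mixture models, where superfluous components are emptied by the posterior; see \cite{RM} for overfitted finite mixtures and \cite{Asc} for Dirichlet process mixtures. There the prior mass of a parametric neighbourhood of the truth is polynomially small in the sample size. For an infinitely wide network this mass can be smaller than any power, while a spurious node costs only a power. Prior mass estimates are then too coarse to see individual nodes.

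\paragraph{Our contribution.} We consider ReLU networks with one hidden layer, $p$ inputs and any number of outputs, trained on $d$ data. The prior is fixed. It enters the rates through the growth exponent $\alpha\in[0,1]$ of the Laplace exponent of $(a,\rho)$, which we assume to exist. One has $\alpha=1$ whenever $a>0$, and $\alpha=1/2$ for the horseshoe.

Our main result is Theorem \ref{thm:main}. If $\rho\neq0$, the posterior has exactly one node for each neuron of the target. The kink hyperplane and the outgoing weights of this node have errors
\[
d^{-\frac{p+2\alpha}{2p+6\alpha}+o(1)}\qquad\text{and}\qquad d^{-\frac{p}{2p+6\alpha}+o(1)},
\]
respectively. Both are two-sided estimates. All the other nodes with a kink in a given compact subset of the input domain have vanishing total variance. Thus the posterior finds the number of neurons, although the prior may have infinitely many nodes. Both exponents tend to $1/2$ as $p$ grows.

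Theorem \ref{thm:kernel} gives the limit of the kernel under the measure $\mathbb S$ of \cite{AFT}. Modulo affine functions, it is the Gaussian kernel plus one rank-one term for each neuron of the target, with explicit random coefficients. Theorem \ref{thm:lower} shows that for $a>0$ no estimator can improve on the two exponents.

The main tool is a comparison with the posterior given pure noise. We show that, after averaging over the noise, its nodes have correlation functions bounded by those of the prior. We then show that the marginal likelihoods of the data and of the noise differ by at most an explicit power of $d$. Small ball probabilities cancel in this ratio and never have to be computed. For noiseless data the first bound is close in spirit to the correlation inequalities for charge-symmetric gases \cite{FP}. Our test vectors are inspired by the probe functionals of change-point estimation \cite{GTZ} and by the relation between ReLU networks and the Radon transform \cite{OWSS}.

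We do not treat deeper networks. A node of a lower layer does not enter the output additively, and our domination principle does not apply to it.

\paragraph{Plan of the paper.} Section \ref{sec:model} describes the model and the assumptions, and Section \ref{sec:prel} collects some preliminaries. The three theorems are stated in Section \ref{sec:results}. Section \ref{sec:dom} compares the posterior with the prior, and Section \ref{sec:rec} uses this comparison to prove the theorems. Examples are given in Section \ref{sec:ex}. The test vectors are constructed in the Appendix.

\section{Neural networks}\label{sec:model}

We write $[n]:=\{1,\ldots,n\}$ and $\sigma(z):=\max\{z,0\}$. The Euclidean norm is $\|\cdot\|$, and $\varpi$ is the uniform probability on the unit sphere $S^p$ of $\R^{p+1}$.

\subsection{Neural networks with dependent weights at infinite width}

Let $p,q\geq1$ and $C_B,C_W>0$. The shallow network of \cite{AFT,LAJLYC}, with $n_1$ hidden nodes, is
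\[
Z_h(x):=B_h+\sum_{j=1}^{n_1}\sqrt{V_{n_1,j}}\,N_{hj}\,\sigma(\zeta_j(x)),\qquad x\in\R^p,\ h\in[q].
\]
Here $B_h\sim\mathcal N_1(0,C_B)$ and $N_{hj}\sim\mathcal N_1(0,C_W)$. The affine function $\zeta_j$ has an $\mathcal N_1(0,C_B)$ intercept and $\mathcal N_1(0,C_W/p)$ slopes, and the variances $V_{n_1,j}\geq0$ are identically distributed. All these variables are independent. Suppose that $\sum_jV_{n_1,j}$ converges in law to the infinitely divisible distribution with drift $a\geq0$ and L\'evy measure $\rho$ on $(0,\infty)$. By \cite[Theorem 16]{LAJLYC}, the outputs converge to conditionally independent centred Gaussian processes with the random kernel
\[
K(x,x')=C_B+C_W\Big(a\,\E[\sigma(\zeta_1(x))\sigma(\zeta_1(x'))]+\sum_jT_j\sigma(\zeta_j(x))\sigma(\zeta_j(x'))\Big),
\]
where $\{T_j\}$ is a Poisson process with mean measure $\rho$, independent of $\{\zeta_j\}$.

We use the homogeneity of $\sigma$ to normalize the nodes. For $\theta\in S^p$ set
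\[
\bar x:=\big(\sqrt{C_B},\sqrt{C_W/p}\;x\big),\qquad\phi_\theta(x):=\sigma(\theta\cdot\bar x),\qquad H_\theta:=\{x:\theta\cdot\bar x=0\}.
\]
Then $\zeta_j(x)=R_j\,\theta_j\cdot\bar x$, where $\theta_j\sim\varpi$ and $R_j^2\sim\chi^2_{p+1}$ are independent. The points $t_j:=C_WT_jR_j^2$ form a Poisson process, whose mean measure we call $\nu$. With $\bar a:=C_W(p+1)a$,
\[
K=K_0+\sum_jt_j\,\phi_{\theta_j}\otimes\phi_{\theta_j},\qquad K_0:=C_B+\bar a\int\phi_\theta\otimes\phi_\theta\,\varpi(\dd\theta).
\]
Hence, under the prior $\mathbb P_{\rm prior}$, the infinitely wide network is the $\R^q$-valued function
\begin{equation}\label{eq:f}
f=g+\sum_jc_j\,\phi_{\theta_j}.
\end{equation}
The coordinates of $g$ are independent centred Gaussian processes with kernel $K_0$. The \emph{nodes} $z_j=(t_j,\theta_j,c_j)$ form a Poisson process on $\mathcal S:=(0,\infty)\times S^p\times\R^q$, independent of $g$, with mean measure
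\[
\Lambda(\dd t,\dd\theta,\dd c):=\nu(\dd t)\,\varpi(\dd\theta)\,\mathcal N_q(0,t\Id_q)(\dd c).
\]
We call $t_j$ the variance and $c_j$ the weight of the node. At each $x$ the series in \eqref{eq:f} converges in probability, and by symmetry its sum is the same whether it is truncated according to $t_j$ or to $\|c_j\|$. Given $\omega:=\{(t_j,\theta_j)\}_j$, the function $f$ is centred Gaussian.

\subsection{Bayesian learning of hidden neurons}

Given a training set $\{(x(i),y(i))\}_{i\in[d]}$ and $\varsigma>0$, the posterior is
\[
\dd\mathbb P_{\rm posterior}\propto\exp\Big(-\frac1{2\varsigma^2}\sum_{i=1}^d\|f(x(i))-y(i)\|^2\Big)\dd\mathbb P_{\rm prior}.
\]
For $\varsigma^2=1/2$ the posterior law of the output is the limit found in \cite[Theorem 3]{AFT}, and the posterior law of the kernel is its law under $\mathbb S$.

Let $\mathbb H$ be the Hilbert space of $\R^q$-valued functions whose coordinates belong to the reproducing kernel Hilbert space of $K_0$ on the input domain. It contains the constants. If $a>0$, it contains the restriction of every smooth function on $\R^p$, see \cite{Bach}. Define
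\[
\Psi(z):=\bar az+\int\min\{1,zt\}\,\nu(\dd t),\qquad z>0.
\]
Up to bounded factors, $\Psi(z)$ is the Laplace exponent $az+\int(1-e^{-zT})\rho(\dd T)$. We make the following assumptions.

\begin{itemize}
\item[(A1)] $\rho\neq0$, and the limit $\alpha:=\lim_{z\to\infty}\log\Psi(z)/\log z$ exists.
\item[(A2)] The inputs are i.i.d. Their density $p_X$ vanishes outside a bounded open set $\X\subset\R^p$ and lies between two positive constants on $\X$. The responses are $y(i)=f_0(x(i))+\varepsilon(i)$, where the $\varepsilon(i)$ are i.i.d.\ $\mathcal N_q(0,\tau^2\Id_q)$, independent of the inputs, and $0\leq\tau\leq\varsigma$.
\item[(A3)] The target is $f_0=g_0+\sum_{k=1}^mc_k^*\phi_{\theta_k^*}$, where $m\geq0$, $g_0\in\mathbb H$ and $c_k^*\in\R^q\setminus\{0\}$. The hyperplanes $H_{\theta_k^*}$ are distinct, and each of them meets $\X$.
\end{itemize}

The limit in (A1) lies in $[0,1]$. If $a>0$, it exists for every $\rho$ and equals $1$. If $a=0$, it is the Blumenthal--Getoor index of $\rho$, and it exists whenever $\rho((x,\infty))$ is regularly varying as $x\downarrow0$. Assumption (A2) covers both the well-specified case $\tau=\varsigma$ and the noiseless data of \cite{AFT}.

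We denote by $\Q$ the joint law of the training set and of a draw from the posterior. A sequence of events holds \emph{with high probability} (w.h.p.) if its $\Q$-probability tends to $1$ as $d\to\infty$. Equivalently, its posterior probability tends to $1$ in probability.

\section{Preliminaries}\label{sec:prel}

From now on $\E$ is the expectation under the prior. The letter $C$ denotes positive constants which do not depend on $d$ and may change at each occurrence. We write $A\asymp B$ if $B/C\leq A\leq CB$. Inequalities involving $d$ are claimed for $d$ large.

\subsection{Matrices}

We identify a function $h$ with values in $\R^q$ (or $\R$) with the $d\times q$ matrix (or vector) of its values at the inputs. The Frobenius norm is $\|\cdot\|_F$. For $u\in\R^d$ we put
\[
\langle u,h\rangle:=\sum_{i=1}^du_ih(x(i)),\qquad\psi_u(\theta):=\langle u,\phi_\theta\rangle.
\]
Let $\mathbf K$ be a positive semi-definite $d\times d$ matrix, and set $\|h\|_{\mathbf K}^2:=\Tr(h^\top(\mathbf K+\Id_d)^{-1}h)$. Then $\|h\|_{\mathbf K}\leq\|h\|_F$ and, for $h\in\R^d$,
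\begin{equation}\label{eq:dual}
\langle u,h\rangle^2\leq b^2\,u^\top\mathbf Ku\ \text{ for all }u\quad\Longrightarrow\quad\|h\|_{\mathbf K}\leq b,
\end{equation}
as one sees by taking $u=(\mathbf K+\Id_d)^{-1}h$. If $\mathbf P$ is an orthogonal projection of rank at most $n$, Hadamard's inequality in a basis adapted to $\mathbf P$ gives
\begin{equation}\label{eq:logdet}
\log\det(\Id_d+\mathbf K)\leq n\log(1+\Tr\mathbf K)+\Tr((\Id_d-\mathbf P)\mathbf K).
\end{equation}

\subsection{Poisson processes}

Let $\Xi$ be the set of nodes, and let $\sum^{\neq}$ denote a sum over ordered tuples of distinct nodes. The Mecke formula \cite[Theorem 4.4]{LP} states that, for measurable $G\geq0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\mathbf z\in\Xi^n}^{\neq}G(\mathbf z,\Xi)=\int_{\mathcal S^n}\E\,G(\mathbf z,\Xi\cup\mathbf z)\,\Lambda^n(\dd\mathbf z).
\end{equation}
For $0<x\leq1$ we have $\Lambda(t>x)\leq\Psi(1/x)\leq C/x$. The image of $\Lambda$ under $(t,\theta,c)\mapsto(\theta,c)$ is $\varpi(\dd\theta)\,\ell(c)\,\dd c$, where
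\begin{equation}\label{eq:density}
\ell(c):=\int(2\pi t)^{-q/2}e^{-\|c\|^2/(2t)}\nu(\dd t)\leq C\|c\|^{-q}(1+\|c\|^{-2}).
\end{equation}
The inequality follows from $x^{q/2}e^{-x/2}\leq C\min\{1,1/x\}$.

\subsection{Log-concave functions}

By Pr\'ekopa's theorem \cite{Pre}, the convolution of a log-concave function with a possibly degenerate Gaussian law is log-concave. An even log-concave function is maximal at the origin. This gives Anderson's inequality \cite{And} in the following form: if $w$ is even and log-concave and $Y$ is a centred Gaussian vector, then
\begin{equation}\label{eq:anderson}
\E\,w(Y+h)\leq\E\,w(Y)\qquad\text{for every }h.
\end{equation}

\section{The hidden layer under the posterior}\label{sec:results}

The function $\phi_\theta-\phi_{-\theta}$ is affine, and $H_\theta=H_{-\theta}$. We therefore compare neurons by means of $\dist(\theta,\theta'):=\min\{\|\theta-\theta'\|,\|\theta+\theta'\|\}$. Set
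\begin{equation}\label{eq:rs}
r=r_d:=d^{-\frac{\alpha}{p+3\alpha}},\qquad s=s_d:=d^{-\frac p{2p+6\alpha}},\qquad\text{so that}\qquad dr^3s^2=1,\quad r^p=s^{2\alpha}.
\end{equation}

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A3)}. There is $\eta_0>0$, depending only on $p$, such that the following holds w.h.p.\ for every compact $\X_0\subset\X$ and every $\gamma>0$. There exist distinct indices $j_1,\ldots,j_m$ such that:

\noindent$(i)$ For every $k\in[m]$,
\[
d^{-\gamma}r_ds_d\leq\dist(\theta_{j_k},\theta_k^*)\leq d^\gamma r_ds_d,\qquad d^{-\gamma}s_d\leq\|c_{j_k}-c_k^*\|\leq d^\gamma s_d.
\]
$(ii)$ The set $J$ of all other indices $j$ with $H_{\theta_j}\cap\X_0\neq\emptyset$ satisfies
\[
\sup_{j\in J}\,(t_j+\|c_j\|^2)\leq d^{-\eta_0},\qquad\sum_{j\in J}(t_j+\|c_j\|^2)\leq\gamma.
\]
\end{thm}

\begin{remark}
A node whose hyperplane misses the convex hull of $\X$ is affine there, and may vanish identically. It carries no nonlinear feature, and in the second case the data say nothing about it. This is the reason for the restriction in $(ii)$. The condition $\rho\neq0$ is clearly necessary when $m\geq1$, since otherwise there are no nodes.
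\end{remark}

\begin{remark}
The relations in \eqref{eq:rs} have a simple meaning. A second difference across a slab of width $r$ measures the weight of a kink with statistical error $(dr^3)^{-1/2}$. It cannot separate the kink from the part of the prior located within distance $r$ on $S^p$, whose total weight is of order $r^{p/(2\alpha)}$. The two errors balance at $r=r_d$, where both equal $s_d$.
\end{remark}

Next we consider the kernel. Let $\mathbf x'=(x'(1),\ldots,x'(n))$ be fixed test inputs whose convex hull lies in $\X$. Let $\mathbf P$ be the orthogonal projection of $\R^n$ whose null space consists of the vectors $(A(x'(i)))_{i\in[n]}$ with $A$ affine. For $c\neq0$ define the probability measure
\[
\nu_c(\dd t)\propto t^{-q/2}e^{-\|c\|^2/(2t)}\,\nu(\dd t).
\]

\begin{thm}\label{thm:kernel}
Assume {\rm(A1)--(A3)}. As $d\to\infty$, the posterior law of $\mathbf PK(\mathbf x',\mathbf x')\mathbf P$ converges weakly, in probability, to the law of
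\[
\mathbf P\Big(K_0(\mathbf x',\mathbf x')+\sum_{k=1}^mt_k^*\,\phi_{\theta_k^*}(\mathbf x')\phi_{\theta_k^*}(\mathbf x')^\top\Big)\mathbf P,
\]
where the $t_k^*$ are independent and $t_k^*\sim\nu_{c_k^*}$.
\end{thm}

The kernel $K$ is the conditional covariance of any further output attached to the same hidden layer. Theorem \ref{thm:kernel} thus describes what the network passes on to a new task.

\begin{thm}\label{thm:lower}
Assume {\rm(A1)--(A3)} with $a>0$, $\tau>0$ and $m\geq1$. There is $\kappa>0$ with the following property. For $d$ large, one can replace $(g_0,c_1^*,\theta_1^*)$ with a triple $(g_1,c',\theta')$ satisfying
\[
\|g_1-g_0\|_{\mathbb H}\leq1,\qquad\|c'-c_1^*\|=\kappa s_d,\qquad\dist(\theta',\theta_1^*)=\kappa r_ds_d,
\]
in such a way that the law of the training set changes by at most $1/2$ in total variation.
\end{thm}

By Le Cam's two-point argument, no estimator recovers the weight at a rate $o(s_d)$, or the hyperplane at a rate $o(r_ds_d)$, uniformly over such targets.

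\medskip

In the proofs we take $\varsigma=1$. This is no loss of generality, since dividing the outputs by $\varsigma$ only multiplies $K_0$ and the $t_j$ by a constant. Each property of the inputs that we use holds with probability tending to $1$. We condition on inputs with these properties, and all the estimates are uniform over such inputs.

\section{Comparison of the posterior with the prior}\label{sec:dom}

Let $\mathbf y$ and $\eps$ be the $d\times q$ matrices of responses and noise, and let $\E_{\eps}$ be the expectation over the noise. Let $\varphi$ be the standard Gaussian density on $\R^{d\times q}$. The marginal likelihood is $\mathcal Z(\cdot):=\E\,\varphi(\cdot-f)$. For a non-negative function $F$ of the noise and of the network,
\[
\Q[F]=\E_{\eps}\frac{\E[F\varphi(\mathbf y-f)]}{\mathcal Z(\mathbf y)},\qquad\text{and we define}\qquad\M[F]:=\E_{\eps}\frac{\E[F\varphi(\mathbf y-f)]}{\mathcal Z(\eps)}.
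\]
So $\M$ is the posterior normalized by the marginal likelihood of the noise alone. A set $E\subset\mathcal S$ is called \emph{basic} if it is defined by conditions on $(t,\theta)$ only. For such a set we write $f^E:=g+\sum_{z_j\notin E}c_j\phi_{\theta_j}$.

\begin{prop}\label{prop:dom}
The following statements hold.

\noindent$(a)$ For $G:\mathcal S^n\to[0,\infty)$, we have $\M\big[\sum^{\neq}_{\mathbf z\in\Xi^n}G(\mathbf z)\big]\leq\int G\,\dd\Lambda^n$.

\noindent$(b)$ For $G:\mathcal S\to[0,b]$, we have $\M\big(\sum_jG(z_j)>2\int G\,\dd\Lambda+b\log^2d\big)\leq e^{-\log^2d}$.

\noindent$(c)$ Let $u\in\R^d$, let $E$ be basic and put $V:=u^\top K_0u+\sum_{z_j\notin E}t_j\psi_u(\theta_j)^2$. Each of the events
\[
\big\{\|\langle u,f-\mathbf y\rangle\|>\sqrt q\,\|u\|\log d\big\},\qquad\big\{\|\langle u,f^E\rangle\|>\sqrt{qV}\log d\big\}
\]
has $\M$-measure at most $2qe^{-(\log^2d)/2}$.
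\end{prop}

\begin{prop}\label{prop:evid}
Set $\mathcal V:=s^q(rs)^p$. For every $\gamma>0$, w.h.p.\ $\mathcal Z(\mathbf y)\geq d^{-\gamma}\mathcal V^m\mathcal Z(\eps)$. Consequently, uniformly over all events $A$,
\begin{equation}\label{eq:transfer}
\Q(A)\leq d^\gamma\mathcal V^{-m}\,\M(A)+o(1).
\end{equation}
\end{prop}

Together, the two propositions produce approximate linear equations for the large nodes. We call a triple $(u,E,b)$ \emph{admissible} if $\sum_iu_i=0$, the set $E$ is basic with $\Lambda(E)<\infty$, and
\[
\max\Big\{\|u\|^2,\ \ \bar a\int\psi_u^2\,\dd\varpi,\ \ \sup_{\mathcal S\setminus E}t\psi_u(\theta)^2,\ \ \int_{\mathcal S\setminus E}t\psi_u(\theta)^2\,\dd\Lambda\Big\}\leq b^2.
\]

\begin{lem}\label{le:eq}
Consider at most $d^C$ admissible triples, depending only on the inputs. W.h.p.\ all of them satisfy
\[
\Big\|\sum_{z_j\in E}c_j\psi_u(\theta_j)-\sum_{k=1}^mc_k^*\psi_u(\theta_k^*)\Big\|\leq Cb\log^2d.
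\]
\end{lem}

The proof of Proposition \ref{prop:evid} uses the next lemma. It says that a small displacement of a neuron can be compensated by the neurons around it.

\begin{lem}\label{le:absorb}
Let $\alpha>0$ and $k\in[m]$. There are caps $\mathcal C_{k,0},\ldots,\mathcal C_{k,p}\subset\{\theta:\|\theta-\theta_k^*\|\leq r\}$, with $\varpi(\mathcal C_{k,l})\asymp r^p$, which have the following property. Let $\mu$ be a finite measure on $S^p$ with $\mu(\mathcal C_{k,l})\geq\hat s^2>0$ for all $l$. Let $b\leq1$, $\|c-c_k^*\|\leq b$ and $\|\theta-\theta_k^*\|\leq rb$. Then, on $\X$,
\[
c\,\phi_\theta-c_k^*\phi_{\theta_k^*}=\int\lambda(\theta')\phi_{\theta'}\,\mu(\dd\theta')+e,
\]
where $\int\|\lambda\|^2\dd\mu\leq Cb^2/\hat s^2$ and $\|e(x)\|\leq Cbr\,\one\{|\theta_k^*\cdot\bar x|\leq Cr\}$.
\end{lem}

\subsection{Proof of Propositions \ref{prop:dom} and \ref{prop:evid}}

\begin{proof}[Proof of Proposition \ref{prop:dom}]
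For $h\in\R^{d\times q}$ define
\[
w(h):=\E_{\eps}\frac{\varphi(\eps-h)}{\mathcal Z(\eps)}.
\]
Then $\E\,w(f)=1$, and $\M[F]=\E[Fw(f-f_0)]$ if $F$ depends only on the network.

We claim that $w$ is even and log-concave. This is clear if $\tau=0$. Otherwise let $\varphi_\tau$ be the density of $\eps$, so that $w=(\varphi_\tau/\mathcal Z)*\varphi$. The function
\[
\frac{\mathcal Z(h)}{\varphi(h)}=\E\exp\big(\Tr(h^\top f)-\|f\|_F^2/2\big)
\]
is log-convex by H\"older's inequality, and it is even because $f$ is symmetric. Since $\tau\leq1$, the function $\varphi_\tau/\varphi$ is even and log-concave. Hence so is $\varphi_\tau/\mathcal Z$, and the claim follows from Pr\'ekopa's theorem.

Applying \eqref{eq:anderson} conditionally on $\omega$, we obtain
\begin{equation}\label{eq:key}
\E\,w(f+h)\leq1\qquad\text{for every $\omega$-measurable }h\in\R^{d\times q}.
\end{equation}

$(a)$ By \eqref{eq:mecke}, the left-hand side equals $\int G(\mathbf z)\,\E\,w(f+\sum_{i=1}^nc_i\phi_{\theta_i}-f_0)\,\Lambda^n(\dd\mathbf z)$. Now use \eqref{eq:key}.

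$(b)$ Put $G_1:=e^{G/b}-1\leq2G/b$. Expanding the product $\prod_j(1+G_1(z_j))$, and using $(a)$ and $\M[1]\leq1$, we get $\M[\exp(\sum_jG(z_j)/b)]\leq\exp(\int G_1\dd\Lambda)$. Markov's inequality gives the claim.

$(c)$ For $U\in\R^{d\times q}$, completing the square gives
\[
\M\big[\exp\big(\Tr(U^\top(f-\mathbf y))-\|U\|_F^2/2\big)\big]=\E\,w(f-f_0-U)\leq1.
\]
Next let $Y$ be a coordinate of $\langle u,f^E\rangle/\sqrt V$, with $Y:=0$ if $V=0$. Given $\omega$, the pair $(Y,f)$ is centred Gaussian and $Y$ has variance at most $1$. An exponential tilt by $Y$ translates $f$ by a multiple of $h:=\E[Yf\,|\,\omega]$. Hence, for $\lambda\in\R$,
\[
\M[e^{\lambda Y-\lambda^2/2}]\leq\E\,w(f+\lambda h-f_0)\leq1.
\]
Both bounds now follow from Chernoff's inequality, applied to each coordinate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:evid}]
Fix $\gamma>0$ and a compact interval $I\subset(0,\infty)$ with $\nu(I)>0$. Put $\hat s:=sd^{-\gamma}$ and
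\[
B_k:=\{(t,\theta,c):t\in I,\ \|c-c_k^*\|\leq\hat s,\ \|\theta-\theta_k^*\|\leq r\hat s\},\qquad B:=B_1\times\cdots\times B_m.
\]
Then $\Lambda^m(B)\geq d^{-m(p+q)\gamma}\mathcal V^m/C$. For $\mathbf z\in B$ put $h_{\mathbf z}:=f_0-\sum_kc_k\phi_{\theta_k}$. Let $\mathbf K$ be the matrix of $K$ at the inputs. Let $\Q_0$ be the law $\Q$ for the target $0$, so that $\Q_0[F]=\E[Fw(f)]$ if $F$ depends only on the network. We will prove later on that there is an $\omega$-measurable event $\mathcal R$ such that
\begin{equation}\label{eq:rich}
\Q_0(\mathcal R)\to1\qquad\text{and}\qquad\sup_{\mathbf z\in B}\|h_{\mathbf z}\|_{\mathbf K}\leq C\ \text{ on }\mathcal R.
\end{equation}

Let $\varphi_{\mathbf K}:=\E[\varphi(\cdot-f)\,|\,\omega]$, which is proportional to $\exp(-\|\cdot\|_{\mathbf K}^2/2)$. Set $R_h:=\varphi_{\mathbf K}(\eps+h)/\varphi_{\mathbf K}(\eps)$, and let $n$ be the number of nodes with $t\in I$. At most $n^m$ tuples of nodes lie in $B$. Therefore \eqref{eq:mecke} gives
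\begin{align*}
\mathcal Z(\mathbf y)&\geq\int_B\E\big[(n+m)^{-m}\varphi(\eps+h_{\mathbf z}-f)\big]\Lambda^m(\dd\mathbf z)\\
&=\mathcal Z(\eps)\int_B\Q_0\big[(n+m)^{-m}R_{h_{\mathbf z}}\,\big|\,\eps\big]\Lambda^m(\dd\mathbf z).
\end{align*}
We have $\Q_0[n]\leq\nu(I)$ by Proposition \ref{prop:dom}$(a)$, and $\Q_0[R_{-h}]=\E\,w(f+h)\leq1$ by \eqref{eq:key}. Draw $\mathbf z$ independently from the normalized restriction of $\Lambda^m$ to $B$. The event
\[
\mathcal R\cap\{n\leq\log d\}\cap\{R_{-h_{\mathbf z}}\leq\log d\}
\]
then has probability tending to $1$. So, w.h.p., its conditional probability given $\eps$ is at least $1/2$. On this event $R_{h_{\mathbf z}}\geq1/(C\log d)$, because $R_hR_{-h}=\exp(-\|h\|_{\mathbf K}^2)$. Hence w.h.p.
\[
\mathcal Z(\mathbf y)\geq\mathcal Z(\eps)\,\Lambda^m(B)\big/(C\log^{m+1}d).
\]
Since $\gamma$ is arbitrary, this proves the proposition.

It remains to prove \eqref{eq:rich}. By \eqref{eq:dual}, $\|g_0\|_{\mathbf K}\leq\|g_0\|_{\mathbb H}$. If $\alpha=0$, then $s=d^{-1/2}$ and $\|h_{\mathbf z}-g_0\|_F\leq C$, so we can take for $\mathcal R$ the whole space. Let $\alpha>0$, and define
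\[
\mu:=\bar a\varpi+\sum_jt_j\delta_{\theta_j},\qquad\mathcal R:=\{\mu(\mathcal C_{k,l})\geq\hat s^2\text{ for all }k,l\}.
\]
Since $dr\to\infty$, we may assume that each slab $\{|\theta_k^*\cdot\bar x|\leq Cr\}$ contains $O(dr)$ inputs. Apply Lemma \ref{le:absorb} with $b=\hat s$. On $\mathcal R$ the integral term has bounded $\|\cdot\|_{\mathbf K}$-norm, by the Cauchy--Schwarz inequality and \eqref{eq:dual}. Moreover $\|e\|_F^2\leq Cdr^3\hat s^2\leq C$. This proves the second part of \eqref{eq:rich}.

If $a>0$, then $\bar a\varpi(\mathcal C_{k,l})\asymp s^2$, and $\mathcal R$ always holds. Let $a=0$ and fix a cap $\mathcal C=\mathcal C_{k,l}$. Define
\[
E:=\{t\leq\hat s^2,\ \theta\in\mathcal C\},\qquad N:=\hat s^{-2}\int_Et\,\dd\Lambda,\qquad A:=\Big\{\sum_{z_j\in E}t_j<\hat s^2\Big\}.
\]
It suffices to show that $\Q_0(A)\to0$.

Put $x_1:=\hat s^{-2}$ and $x_2:=x_1d^{\alpha\gamma}$. By (A1) and the definition of $\Psi$,
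\[
x_1^\alpha\leq\Psi(x_2)-\Psi(x_1)\leq x_2\int_{(0,\hat s^2]}t\,\nu(\dd t).
\]
Therefore $N\geq\varpi(\mathcal C)d^{-\alpha\gamma}x_1^\alpha\geq d^{\alpha\gamma}/C$, by \eqref{eq:rs}. The Laplace functional of the Poisson process gives $\mathbb P_{\rm prior}(A)\leq e^{1-N/2}$.

Write $f=f^E+f'$. The function $f^E$ is independent of $(f',A)$, and so \eqref{eq:anderson} gives $\Q_0(A)\leq\mathbb P_{\rm prior}(A)\,\E\,w(f^E)$. The inequality $w(h+h')+w(h-h')\geq2w(h)e^{-\|h'\|_F^2/2}$ holds because it holds for $\varphi$. Since $f'$ is symmetric, it follows that
\[
1=\E\,w(f)\geq\E\,w(f^E)\;\E\,e^{-\|f'\|_F^2/2}=\E\,w(f^E)\;\E\det(\Id_d+\mathbf K')^{-q/2},
\]
where $\mathbf K':=\sum_{z_j\in E}t_j\phi_{\theta_j}\phi_{\theta_j}^\top$. By \eqref{eq:lin} below, all the vectors $\phi_\theta$ with $\theta\in\mathcal C$ lie within squared distance $Cdr^3$ of a fixed subspace of dimension at most $p+1$. Since $N\hat s^2\leq C$, \eqref{eq:logdet} and Jensen's inequality yield
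\[
\E\log\det(\Id_d+\mathbf K')\leq C\log d+Cdr^3N\hat s^2=C\log d+Cd^{-2\gamma}N.
\]
Another use of Jensen's inequality gives $\Q_0(A)\leq\exp(1-N/2+C\log d+Cd^{-2\gamma}N)$, which tends to $0$.
\end{proof}

\subsection{Proof of Lemmas \ref{le:eq} and \ref{le:absorb}}

\begin{proof}[Proof of Lemma \ref{le:eq}]
The vector to be bounded equals
\[
\langle u,f-\mathbf y\rangle+\langle u,\eps\rangle+\langle u,g_0\rangle-\langle u,f^E\rangle.
\]
Since $\sum_iu_i=0$, we have $u^\top K_0u\leq b^2$, and so $\|\langle u,g_0\rangle\|\leq b\|g_0\|_{\mathbb H}$. By a Gaussian tail bound, w.h.p.\ $\|\langle u,\eps\rangle\|\leq Cb\log d$ for all the triples. By Proposition \ref{prop:dom}$(b)$ and $(c)$, outside an event of $\M$-measure at most $d^Ce^{-(\log^2d)/2}$, all the triples satisfy $V\leq3b^2+b^2\log^2d$ and the remaining two terms are at most $Cb\log^2d$. As $\mathcal V^{-m}\leq d^C$, the claim follows from \eqref{eq:transfer}.
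\end{proof}

\begin{proof}[Proof of Lemma \ref{le:absorb}]
We drop the index $k$. For $v\in\R^{p+1}$ define $\mathcal Jv(x):=(v\cdot\bar x)\one\{\theta^*\cdot\bar x>0\}$, which is linear in $v$. The functions $\phi_{\theta'}$ and $\mathcal J\theta'$ differ only where $\theta'\cdot\bar x$ and $\theta^*\cdot\bar x$ have different signs. Hence, for $x\in\X$ and $\|\theta'-\theta^*\|\leq r$,
\begin{equation}\label{eq:lin}
|\phi_{\theta'}(x)-\mathcal J\theta'(x)|\leq C\|\theta'-\theta^*\|\,\one\{|\theta^*\cdot\bar x|\leq Cr\}.
\end{equation}
Let $e_1,\ldots,e_p$ be an orthonormal basis of the orthogonal complement of $\theta^*$, and put $e_0:=0$. Let $L$ be the linear map which fixes $\theta^*$ and dilates this complement by $1/r$. Let $\mathcal C_l$ be the cap of radius $\kappa r$ around the unit vector proportional to $\theta^*+re_l/2$, where $\kappa$ is a small constant.

The $\mu$-barycentre $v_l$ of $\mathcal C_l$ satisfies $Lv_l=\theta^*+e_l/2+O(\kappa+r)$. Since $r\to0$, the $Lv_l$ form a uniformly well-conditioned basis of $\R^{p+1}$. Also $\|c(L\theta)^\top-c^*(L\theta^*)^\top\|_F\leq Cb$. It follows that
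\[
c\,\theta^\top-c^*\theta^{*\top}=\sum_{l=0}^p\lambda_lv_l^\top,\qquad\lambda_l\in\R^q,\quad\|\lambda_l\|\leq Cb.
\]
Take $\lambda:=\sum_l\lambda_l\one_{\mathcal C_l}/\mu(\mathcal C_l)$, which satisfies the required bound. Then
\[
e=c(\phi_\theta-\mathcal J\theta)-\int\lambda(\theta')(\phi_{\theta'}-\mathcal J\theta')\,\mu(\dd\theta'),
\]
and \eqref{eq:lin} gives the bound on $e$.
\end{proof}

\section{Recovery of the hidden neurons}\label{sec:rec}

For $k\in[m]$ fix a closed cube $Q_k\subset\X$ and orthonormal coordinates in which $Q_k$ is centred at the origin, with edges parallel to the axes, and $H_{\theta_k^*}=\{x_1=0\}$. Enlarging $\X_0$, we may assume that it contains these cubes. We call $\theta$, or a node with direction $\theta$, \emph{visible} if $H_\theta$ meets $\X_0$. Set
\[
\eta:=\frac1{15(p+2)(p+3)},\qquad\varrho:=d^{-\frac1{p+3}-5\eta}.
\]
Note that $\eta\leq1/180$, $s\leq d^{-1/8}$, $\varrho\leq rd^{-5\eta}$ and $\varrho^p\leq d^{-1/4}$.

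The proof of Theorem \ref{thm:main} relies on two propositions, which are proved at the end of this section. The first says that $f-f_0$ has no isolated kink.

\begin{prop}\label{prop:isol}
Let $0<\kappa\leq\eta$. Let $\mathcal L$ be the list made of the pairs $(\theta_j,c_j)$ with $t_j>d^{-3\kappa}$ and of the $m$ pairs $(\theta_k^*,-c_k^*)$. W.h.p., for every visible member $(\theta,c)$ of $\mathcal L$ with $\|c\|\geq d^{-\kappa}$, there is another member $(\theta',c')$ with $\dist(\theta,\theta')\leq\varrho$ and $\|c'\|\geq d^{-6\kappa}$.
\end{prop}

The second says that, once each neuron of the target has a node, the other nodes avoid every configuration which is polynomially rare under the prior. Define
\[
\mathcal U_k(\gamma):=\{(t,\theta,c):\ t>d^{-3\gamma},\ \dist(\theta,\theta_k^*)\leq\varrho,\ \|c\|\geq d^{-6\gamma}\}.
\]

\begin{prop}\label{prop:rare}
Let $0<\gamma\leq\eta$ and $C_0:=1+m(12+11(p+q))$. Let $n\in\{1,2\}$, and let $D\subset\mathcal S^n$ be a measurable set, which may depend on $d$. The $\Q$-probability that some tuple of $m+n$ distinct nodes lies in $\mathcal U_1(\gamma)\times\cdots\times\mathcal U_m(\gamma)\times D$ is at most $Cd^{C_0\gamma}\Lambda^n(D)+o(1)$.
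\end{prop}

We also need test vectors which read off the parameters of a neuron close to $\theta_k^*$. In the coordinates of $Q_k$, let $\beta=\beta(\theta)$ be the coefficient of $x_1$ in $\theta\cdot\bar x$. If $\beta\neq0$, write
\[
\theta\cdot\bar x=\beta\,(x_1-\xi_1-\xi_2x_2-\cdots-\xi_px_p).
\]
The map $\theta\mapsto(\beta,\beta\xi)$ extends to a linear isomorphism of $\R^{p+1}$, and $\xi(\theta_k^*)=0$. Therefore $\dist(\theta,\theta_k^*)\asymp|\beta|\,\|\xi\|$. Near each of the points $\pm\theta_k^*$ we have $|\beta|\asymp1$, and $\xi$ is a smooth chart of $S^p$. The following lemma is proved in the Appendix.

\begin{lem}\label{le:fine}
Let $0<\gamma\leq\eta$ and $\hat r:=rd^{-2\gamma}$. With probability tending to $1$, the inputs determine vectors $u_{k,l}\in\R^d$, for $k\in[m]$ and $0\leq l\leq p$, with the following properties. Here $\psi_{k,l}:=\psi_{u_{k,l}}$, and the $\bar\psi_{k,l}$ are deterministic functions on $S^p$.

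\noindent$(a)$ $u_{k,l}$ annihilates every function which is affine on $Q_k$.

\noindent$(b)$ $\|u_{k,l}\|\leq sd^{4\gamma}$ and $\sup|\psi_{k,l}-\bar\psi_{k,l}|\leq sd^{4\gamma}$.

\noindent$(c)$ $|\bar\psi_{k,l}|\leq C$, and $|\bar\psi_{k,l}(\theta)|\leq1/d$ if $\dist(\theta,\theta_k^*)>rd^{-\gamma}$.

\noindent$(d)$ If $\dist(\theta,\theta_k^*)\leq\varrho$, then $\bar\psi_{k,0}(\theta)=|\beta|$ and $\bar\psi_{k,l}(\theta)=|\beta|\,\xi_l/\hat r$ for $l\in[p]$.
\end{lem}

Let $\mathcal C_\gamma$ be the set of $\theta$ with $\dist(\theta,\theta_k^*)\leq rd^{-\gamma}$ for some $k$, and put
\[
E_\gamma':=\{t>s^2,\ \theta\in\mathcal C_\gamma\},\qquad E_\gamma:=E_\gamma'\cup\{t>1\}.
\]
Note that $\mathcal U_k(\gamma)\subset E_\gamma'$. By (A1) and \eqref{eq:rs},
\begin{equation}\label{eq:Eprime}
\Lambda(E_\gamma')\leq\varpi(\mathcal C_\gamma)\Psi(s^{-2})\leq d^{-p\gamma+o(1)},\qquad\text{and so}\qquad\Lambda(E_\gamma)\leq C.
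\end{equation}
We have $\psi_{k,l}^2\leq C\one_{\mathcal C_\gamma}+Cs^2d^{8\gamma}$. Hence $t\psi_{k,l}^2\leq Cs^2d^{8\gamma}$ outside $E_\gamma$, and
\[
\bar a\int\psi_{k,l}^2\,\dd\varpi+\int_{\mathcal S\setminus E_\gamma}t\psi_{k,l}^2\,\dd\Lambda\leq Cs^2\varpi(\mathcal C_\gamma)\Psi(s^{-2})+Cs^2d^{8\gamma}\Psi(1)\leq Cs^2d^{8\gamma}.
\]
So the triples $(u_{k,l},E_\gamma,Csd^{4\gamma})$ are admissible. By Lemmas \ref{le:eq} and \ref{le:fine}, w.h.p.
\begin{equation}\label{eq:system}
\Big\|\sum_{z_j\in E_\gamma}c_j\psi_{k,l}(\theta_j)-c_k^*\bar\psi_{k,l}(\theta_k^*)\Big\|\leq sd^{5\gamma}\qquad\text{for all }k,l.
\end{equation}

\subsection{Proof of Theorems \ref{thm:main}, \ref{thm:kernel} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $0<\gamma\leq\eta/(8C_0)$. All the statements below hold w.h.p.

{\it Selection of the nodes and proof of $(ii)$.} Apply Proposition \ref{prop:isol}, with $\kappa=\gamma$, to the members $(\theta_k^*,-c_k^*)$. The hyperplanes of the target are distinct, so we obtain distinct nodes $z_{j_k}\in\mathcal U_k(\gamma)$. We call them \emph{selected}. They are visible, since $H_{\theta_{j_k}}$ meets $Q_k$. Consider the sets
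\begin{align*}
D_1&:=\{t>d^{-3\eta},\ \dist(\theta,\theta_k^*)\leq2\varrho\text{ for some }k\},\\
D_2&:=\{(z,z'):\ t,t'>d^{-3\eta},\ \dist(\theta,\theta')\leq\varrho\},\\
D_3&:=\{t\leq d^{-3\eta},\ \|c\|\geq d^{-\eta}\},\qquad D_4:=\{t>d^{-\eta/2},\ \|c\|<d^{-\eta}\}.
\end{align*}
The measures of $D_1$ and $D_2$ are at most $Cd^{6\eta}\varrho^p$. Using the eighth moment of $c$ for $D_3$, and the bound on the Gaussian density for $D_4$, we find
\[
\Lambda(D_3)\leq Cd^{8\eta}\int_{(0,d^{-3\eta}]}t^4\nu(\dd t)\leq Cd^{-\eta},\qquad\Lambda(D_4)\leq Cd^{\eta/2}d^{-3\eta/4}.
\]
All four measures are at most $Cd^{-\eta/4}$. By Proposition \ref{prop:rare}, the unselected nodes avoid these sets.

Suppose that an unselected visible node has $\|c\|\geq d^{-\eta}$. It is not in $D_3$, so $t>d^{-3\eta}$. Proposition \ref{prop:isol}, with $\kappa=\eta$, then gives another member of $\mathcal L$ within distance $\varrho$. If this member is a neuron of the target or a selected node, our node lies in $D_1$. Otherwise the two nodes form a pair in $D_2$. Both cases are excluded.

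So every unselected visible node has $\|c\|<d^{-\eta}$ and, since it is not in $D_4$, also $t\leq d^{-\eta/2}$. This proves the first claim in $(ii)$, with $\eta_0:=\eta/3$. The second follows from \eqref{eq:transfer} and Proposition \ref{prop:dom}$(b)$ with $G:=\min\{t+\|c\|^2,2d^{-\eta/2}\}$, because $\int G\,\dd\Lambda\to0$ by dominated convergence.

The selected nodes are exactly the visible nodes with $\|c\|\geq d^{-\eta}$. In particular, they do not depend on $\gamma$.

{\it Upper bounds in $(i)$.} Apply Proposition \ref{prop:rare} with $D=E_\gamma'$ and with $\gamma/(2C_0)$ in place of $\gamma$. By \eqref{eq:Eprime}, no unselected node lies in $E_\gamma'$. An unselected node with $t>1$ is not visible, so it is affine on each $Q_k$ and is annihilated by each $u_{k,l}$. Hence only the selected nodes contribute to \eqref{eq:system}. By Lemma \ref{le:fine}$(b)$ and $(c)$,
\[
\big\|c_{j_k}\bar\psi_{k,l}(\theta_{j_k})-c_k^*\bar\psi_{k,l}(\theta_k^*)\big\|\leq Csd^{5\gamma}\big(1+\max_{k'}\|c_{j_{k'}}\|\big).
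\]
We now use Lemma \ref{le:fine}$(d)$. The case $l=0$, applied first to the largest weight, shows that $\|c_{j_k}\|\asymp1$ for all $k$. The cases $l\geq1$ then give $\|\xi(\theta_{j_k})\|\leq C\hat rsd^{5\gamma}$. Since $|\beta|$ is Lipschitz with respect to $\dist$, returning to $l=0$ we obtain
\begin{equation}\label{eq:upper}
\dist(\theta_{j_k},\theta_k^*)\leq rsd^{6\gamma},\qquad\|c_{j_k}-c_k^*\|\leq sd^{6\gamma}.
\end{equation}
As $\gamma$ can be taken arbitrarily small, the upper bounds follow.

{\it Lower bounds in $(i)$.} Fix $\gamma_1>0$. By \eqref{eq:density}, the set of points of $\mathcal S$ which satisfy \eqref{eq:upper} for a given $k$ has $\Lambda$-measure at most $Cd^{6(p+q)\gamma}\mathcal V$. If in addition $\dist(\theta,\theta_k^*)<rsd^{-\gamma_1}$ or $\|c-c_k^*\|<sd^{-\gamma_1}$, this bound improves by a factor $d^{-\gamma_1}$. By Proposition \ref{prop:dom}$(a)$ and \eqref{eq:transfer}, the probability that a selected node satisfies one of these two inequalities is at most
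\[
Cd^{\gamma+6m(p+q)\gamma-\gamma_1}+o(1).
\]
This tends to $0$ if $\gamma$ is small enough, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Let $\X_0$ contain the convex hull of the test inputs. Then $\mathbf P\phi_\theta(\mathbf x')=0$ if $\theta$ is not visible, and $\mathbf P\phi_\theta(\mathbf x')=\mathbf P\phi_{-\theta}(\mathbf x')$ for every $\theta$. By Theorem \ref{thm:main}, the unselected nodes contribute $o(1)$ to $\mathbf PK(\mathbf x',\mathbf x')\mathbf P$, and $\mathbf P\phi_{\theta_{j_k}}(\mathbf x')\to\mathbf P\phi_{\theta_k^*}(\mathbf x')$, both in $\Q$-probability.

Under the prior, given $g$ and all the pairs $(\theta_j,c_j)$, the variances $t_j$ are independent with laws $\nu_{c_j}$. The likelihood depends only on $g$ and on these pairs, so the same is true under the posterior. W.h.p.\ the selected nodes are determined by these pairs too. Finally $c_{j_k}\to c_k^*$, and $c\mapsto\nu_c$ is continuous in total variation on $\R^q\setminus\{0\}$. Hence the posterior law of $(t_{j_k})_{k\in[m]}$ converges in probability to $\bigotimes_k\nu_{c_k^*}$, and the claim follows.
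\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $c'$ and $\theta'$ with $\|c'-c_1^*\|=\kappa s$ and $\|\theta'-\theta_1^*\|=\kappa rs$. Here $\alpha=1$, so Lemma \ref{le:absorb} applies with $\mu=\bar a\varpi$, $\hat s\asymp s$ and $b=\kappa s$. It gives
\[
c'\phi_{\theta'}-c_1^*\phi_{\theta_1^*}=h+e,\qquad\|h\|_{\mathbb H}\leq C\kappa,\qquad d\int\|e\|^2p_X\leq C\kappa^2dr^3s^2=C\kappa^2.
\]
With $g_1:=g_0-h$ the new target is $f_0+e$. The Kullback--Leibler divergence between the two laws of the training set is at most $C\kappa^2/\tau^2$. For small $\kappa$ the claim follows from Pinsker's inequality.
\end{proof}

\subsection{Proof of Propositions \ref{prop:isol} and \ref{prop:rare}}

We use a second family of test vectors, also constructed in the Appendix. Put $r_0:=\varrho\,d^{-5\eta}=d^{-\frac1{p+2}+5\eta}$.

\begin{lem}\label{le:coarse}
Let $\X_1\subset\X$ be compact. With probability tending to $1$, the inputs determine at most $d^C$ vectors $u\in\R^d$, each with a ball $B_u\subset\X$ of radius $2r_0$, such that:

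\noindent$(a)$ $\sum_iu_i=0$, $\|u\|\leq Cd^{-7\eta}$ and $|\psi_u(\theta)|\leq C\,\one\{H_\theta\cap B_u\neq\emptyset\}$.

\noindent$(b)$ For every $\theta$ and every $x\in H_\theta\cap\X_1$, there is $u$ with $x\in B_u$ and $\psi_u(\theta)\geq1/C$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:isol}]
Let $\X_1\subset\X$ be the closed $b_0$-neighbourhood of $\X_0$, with $b_0>0$ small, and let $E:=\{t>d^{-3\kappa}\}$. If $x\in B_u$ and $H_\theta$ meets $B_u$, then $|\theta\cdot\bar x|\leq Cr_0$. Hence $\int\psi_u^2\dd\varpi\leq Cr_0\leq Cd^{-10\eta}$, and the triples $(u,E,Cd^{-3\kappa/2})$ are admissible. By Lemma \ref{le:eq}, w.h.p.
\begin{equation}\label{eq:cancel}
\Big\|\sum_{(\theta',c')\in\mathcal L}c'\psi_u(\theta')\Big\|\leq Cd^{-3\kappa/2}\log^2d\qquad\text{for all }u.
\end{equation}
Since $\Lambda(E)\leq Cd^{3\kappa}$, Proposition \ref{prop:dom}$(b)$ and \eqref{eq:transfer} show that w.h.p.\ $\mathcal L$ has at most $d^{4\kappa}$ members.

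Let $(\theta,c)$ be a visible member with $\|c\|\geq d^{-\kappa}$. The set $H_\theta\cap\X_1$ contains a $(p-1)$-dimensional disc $\mathcal D$ of radius $b_0$, which is a point if $p=1$. The vectors $\bar x$ with $x\in\mathcal D$ span the orthogonal complement of $\theta$. By compactness,
\[
\sup_{x\in\mathcal D}|\theta'\cdot\bar x|\geq\dist(\theta,\theta')/C\qquad\text{for all }\theta'\in S^p,
\]
with $C$ independent of $\theta$ and $\mathcal D$. The function $x\mapsto\theta'\cdot\bar x$ is affine. So, if $\dist(\theta,\theta')>\varrho$, the set $\{|\theta'\cdot\bar x|\leq Cr_0\}$ covers a fraction at most $Cr_0/\varrho=Cd^{-5\eta}$ of $\mathcal D$.

Since $d^{4\kappa-5\eta}\to0$, some $x\in\mathcal D$ lies outside these sets for all the members at distance more than $\varrho$ from $\theta$. Take the vector $u$ given by Lemma \ref{le:coarse}$(b)$ for $\theta$ and $x$. Those members do not contribute to \eqref{eq:cancel}, however large their weights are. The member $(\theta,c)$ contributes a term of norm at least $d^{-\kappa}/C$. Therefore the other members within distance $\varrho$ satisfy $\sum\|c'\|\geq d^{-\kappa}/C$, and one of them has $\|c'\|\geq d^{-5\kappa}/C\geq d^{-6\kappa}$.
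\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rare}]
Write $E:=E_\gamma$ and $\mathcal U:=\prod_k\mathcal U_k(\gamma)$, and let $A$ be the event in the statement. Let $\mathcal A$ be the set of configurations which satisfy \eqref{eq:system}. It depends only on the nodes in $E$. By \eqref{eq:mecke},
\[
\M(A\cap\{\Xi\in\mathcal A\})\leq\int_{\mathcal U\times D}\E\Big[\one_{\mathcal A}(\Xi\cup\mathbf z)\,w\Big(f+\sum_{i=1}^{m+n}c_i\phi_{\theta_i}-f_0\Big)\Big]\Lambda^{m+n}(\dd\mathbf z).
\]
Condition on $\Xi\cap E$, which is independent of $f^E$. By \eqref{eq:anderson}, the conditional mean of the factor $w(\cdots)$ is at most $\E\,w(f^E)$. Since $f=f^E$ when $\Xi\cap E$ is empty, we have $1=\E\,w(f)\geq e^{-\Lambda(E)}\E\,w(f^E)$. Thus, by \eqref{eq:Eprime},
\begin{equation}\label{eq:volume}
\M(A\cap\{\Xi\in\mathcal A\})\leq C\,\E\int_{\mathcal U\times D}\one_{\mathcal A}(\Xi\cup\mathbf z)\,\Lambda^{m+n}(\dd\mathbf z).
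\end{equation}

We fix $\Xi$ and the last $n$ coordinates of $\mathbf z$, and we bound the measure of the set of $(z_1,\ldots,z_m)\in\mathcal U$ for which \eqref{eq:system} holds. At the cost of a factor $m!$, we may suppose that $\|c_1\|\geq\cdots\geq\|c_m\|$. For $k'\neq k$, Lemma \ref{le:fine} gives $|\psi_{k,l}(\theta_{k'})|\leq2sd^{4\gamma}$. As $\|c_k\|\geq d^{-6\gamma}$, \eqref{eq:system} implies
\begin{equation}\label{eq:one}
\|c_k\bar\psi_{k,l}(\theta_k)-b_l\|\leq\delta\|c_k\|,\qquad0\leq l\leq p,\qquad\delta:=2sd^{11\gamma}\to0,
\end{equation}
where the vectors $b_l\in\R^q$ depend on $k$ and on $z_1,\ldots,z_{k-1}$, but not on $z_k,\ldots,z_m$.

We use Lemma \ref{le:fine}$(d)$ to measure the set of $z_k\in\mathcal U_k(\gamma)$ which satisfy \eqref{eq:one}. The case $l=0$ gives $\|c_k\|\asymp\|b_0\|$ and $\big\||\beta|c_k-b_0\big\|\leq C\delta\|b_0\|$. Since $|\xi_l|\leq C\varrho\leq\hat r$, the cases $l\geq1$ give
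\[
\|b_0\,\xi_l/\hat r-b_l\|\leq C\delta\|b_0\|.
\]
So each $\xi_l$ lies in an interval of length $C\delta\hat r$, and $\theta_k$ lies in a set of $\varpi$-measure at most $C(\delta r)^p$. Given $\theta_k$, the weight $c_k$ lies in a ball of radius $C\delta\|b_0\|$. Moreover $\ell(c_k)\leq Cd^{12\gamma}\|b_0\|^{-q}$, by \eqref{eq:density}. The set in question therefore has $\Lambda$-measure at most
\[
Cd^{12\gamma}\delta^{p+q}r^p\leq Cd^{(12+11(p+q))\gamma}\,\mathcal V,
\]
whatever the $b_l$ are.

Integrating over $z_m,z_{m-1},\ldots,z_1$ in this order, we bound the right-hand side of \eqref{eq:volume} by $Cd^{(C_0-1)\gamma}\mathcal V^m\Lambda^n(D)$. The factor $\mathcal V^m$ cancels the one in \eqref{eq:transfer}. Since \eqref{eq:system} holds w.h.p., the proof is complete.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Model 1: sparse perturbations of the Gaussian regime}

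Let $V_{n_1,j}:=Y_j/n_1+I_{n_1,j}Y_j'$. Here $Y_j$ and $Y_j'$ are positive, $\E Y_j<\infty$, and $I_{n_1,j}$ is Bernoulli with mean $1/n_1$. All these variables are independent, with laws that do not depend on $j$. Then $a=\E Y_1$, $\rho$ is the law of $Y_1'$, and $\alpha=1$. Without the second term this is Model 1 of \cite{AFT}, whose limiting kernel is deterministic and learns nothing. With it, the posterior separates any finite number of neurons from any smooth background. The exponents are $(p+2)/(2p+6)$ for the hyperplanes and $p/(2p+6)$ for the weights.

\subsection{Model 2: the horseshoe and stable priors}

Model 2 of \cite{AFT} has squared half-Cauchy variances, with $a=0$ and $\rho(\dd x)=x^{-3/2}\dd x$. So $\alpha=1/2$, and the exponents are $(p+1)/(2p+3)$ and $p/(2p+3)$. Since $\nu(\dd t)\propto t^{-3/2}\dd t$, the variable $t_k^*$ in Theorem \ref{thm:kernel} is inverse gamma with shape $(q+1)/2$ and scale $\|c_k^*\|^2/2$. More generally, our results apply to $\rho(\dd x)\propto x^{-1-\alpha}\dd x$ with $0<\alpha<1$. For $q=1$ this is the limit of a network with symmetric $2\alpha$-stable output weights, as proposed in \cite{Neal}.

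\subsection{Model 3: Bernoulli and beta variances}

For the Bernoulli$(2/n_1)$ and Beta$(1/n_1,1/2)$ variances of \cite{LAJLYC}, one has $a=0$ and $\rho((x,\infty))=O(\log(1/x))$ as $x\downarrow0$. So $\alpha=0$, and both the hyperplanes and the weights are recovered at the rate $d^{-1/2+o(1)}$.

\appendix

\section{Proof of Lemmas \ref{le:fine} and \ref{le:coarse}}

\begin{proof}[Proof of Lemma \ref{le:fine}]
Fix $k$, and write $Q_k=[-b,b]^p$ and $\tilde x:=(x_2,\ldots,x_p)$. Fix an integer $M>1/\gamma$. Choose smooth functions $h_0,h_1$, supported in $(-b,b)$ and orthogonal to all polynomials of degree less than $M$, such that $h_0(x)=1$ and $h_1(x)=x$ near $0$. The moment conditions can be arranged by a modification away from $0$. Choose smooth functions $\chi_1,\ldots,\chi_p$, supported in $(-b,b)^{p-1}$, which are biorthogonal to $1,x_2,\ldots,x_p$. If $p=1$, there is no variable $\tilde x$ and $\chi_1:=1$. Define
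\[
U_0(x):=h_0(x_1/\hat r)\chi_1(\tilde x),\qquad U_l(x):=h_1(x_1/\hat r)\chi_l(\tilde x),\quad l\in[p],
\]
and $\bar\psi_{k,l}(\theta):=\int\phi_\theta\,\partial_1^2U_l\,\dd x$. This integral vanishes if $\beta=0$. Otherwise, two integrations by parts in $x_1$ give
\begin{equation}\label{eq:radon}
\bar\psi_{k,l}(\theta)=|\beta|\int U_l(\xi_1+\xi_2x_2+\cdots+\xi_px_p,\tilde x)\,\dd\tilde x.
\end{equation}
This proves $|\bar\psi_{k,l}|\leq C$. Since $\varrho/\hat r\to0$, it also proves $(d)$.

The integrand in \eqref{eq:radon} has the form $h(A(\tilde x))\chi(\tilde x)$, where $A$ is affine with coefficient vector of norm $L:=\|\xi\|/\hat r$. If $\dist(\theta,\theta_k^*)>rd^{-\gamma}$, then $L\geq d^\gamma/C$. Unless the integrand vanishes identically, $|A|\leq b$ somewhere in the cube, and so $\|\nabla A\|\geq L/C$. On each line parallel to $\nabla A$, the function $h\circ A$ is supported in an interval of length $C/L$ and is orthogonal to the polynomials of degree less than $M$. A Taylor expansion of $\chi$ gives $|\bar\psi_{k,l}(\theta)|\leq CL^{-M}\leq1/d$. This proves $(c)$.

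We now discretize. Set $v_i:=\partial_1^2U_l(x(i))/(d\,p_X(x(i)))$. For a bounded function $F$, the sum $\langle v,F\rangle$ has independent terms and mean $\int F\,\partial_1^2U_l$. Its variance is at most $C/(d\hat r^3)=Cs^2d^{6\gamma}$, and its terms are bounded by $C/(d\hat r^2)\leq Csd^{3\gamma}$. By Bernstein's inequality,
\begin{equation}\label{eq:bern}
\Big|\langle v,F\rangle-\int F\,\partial_1^2U_l\Big|\leq Csd^{3\gamma}\log^2d
\end{equation}
outside an event of probability at most $2e^{-(\log^2d)/C}$. We apply this to $F=1,x_1,\ldots,x_p$, whose integrals vanish, and to $F=\phi_\theta$ with $\theta$ in a $d^{-2}$-net of $S^p$. Both $\sum_i|v_i|$ and $\int|\partial_1^2U_l|$ are at most $C\hat r^{-2}\leq Cd$, so \eqref{eq:bern} extends to all $\theta$. By Markov's inequality, $\|v\|\leq sd^{4\gamma}$ with probability tending to $1$.

Let $v'$ be the orthogonal projection of $v$ onto the span of the vectors $F\one_{Q_k}$, for $F=1,x_1,\ldots,x_p$. By the law of large numbers, the Gram matrix of these vectors has least eigenvalue at least $d/C$. Hence \eqref{eq:bern} gives $\|v'\|\leq Cd^{-1/2}sd^{3\gamma}\log^2d$, and so $|\langle v',\phi_\theta\rangle|\leq Csd^{3\gamma}\log^2d$ for all $\theta$. The vector $u_{k,l}:=v-v'$ is supported on the inputs in $Q_k$, and it satisfies $(a)$ and $(b)$.
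\end{proof}

\begin{proof}[Proof of Lemma \ref{le:coarse}]
Let $\kappa>0$ be a small constant depending only on $p$, and divide $\R^p$ into open cubes of side $\kappa r_0$. Since $dr_0^p\geq d^{2/(p+2)}$, Chernoff's bound shows that, with probability tending to $1$, every cube contained in $\X$ holds at least $dr_0^p/C$ inputs.

Let $z\in\R^p$ be within distance $2r_0$ of $\X_1$. Each of the $2^p$ open orthants with vertex $z$ contains a cube all of whose points are within distance $2\sqrt p\,\kappa r_0$ of $z$. Take the mean of the inputs in each of these cubes. There is one mean in each open orthant, so no hyperplane separates the means from $z$. Hence $z$ is a convex combination of them. This gives a probability vector $\mathfrak a_z\in\R^d$, supported on the inputs within distance $2\sqrt p\,\kappa r_0$ of $z$, such that
\[
\|\mathfrak a_z\|^2\leq C/(dr_0^p),\qquad\langle\mathfrak a_z,A\rangle=A(z)\quad\text{for every affine }A.
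\]
For $z\in d^{-1}\mathbb Z^p$ within distance $\sqrt p/d$ of $\X_1$, and for a coordinate vector $e$, define
\[
u:=(\mathfrak a_{z+r_0e}+\mathfrak a_{z-r_0e}-2\mathfrak a_z)/r_0,
\]
and let $B_u$ be the ball with centre $z$ and radius $2r_0$. Then $\|u\|^2\leq C/(dr_0^{p+2})\leq Cd^{-15\eta}$. The vector $u$ annihilates every function which is affine on $B_u$. Moreover $\sum_i|u_i|\leq4/r_0$ and the $\phi_\theta$ are uniformly Lipschitz. This proves $(a)$.

Let $x\in H_\theta\cap\X_1$, and let $v$ be the gradient of the affine function which defines $H_\theta$. This function vanishes at a point of the bounded set $\X$ and $\|\theta\|=1$, so $\|v\|\geq1/C$. Choose $e$ with $|v\cdot e|\geq\|v\|/\sqrt p$, and let $z$ be a grid point nearest to $x$. We have
\[
\phi_\theta(x+r_0e)+\phi_\theta(x-r_0e)-2\phi_\theta(x)=r_0|v\cdot e|.
\]
Since $\phi_\theta$ is $\|v\|$-Lipschitz, it follows that $\psi_u(\theta)\geq\|v\|\,(p^{-1/2}-8\sqrt p\,\kappa-o(1))$. For small $\kappa$ this proves $(b)$.
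\end{proof}

\end{document}
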